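\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The Cost of Approximating a Kernel Discrepancy\\ near the Null}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel discrepancies are accelerated by random features, by data subsets, by landmarks, and by using one of these as a pilot for another. We determine, up to logarithmic factors, what such procedures can achieve near the null hypothesis when each of $T$ kernel or feature evaluations may depend on all earlier values. For $n$ Gaussian observations in dimension $r$, the smallest detectable squared mean is of order $\sqrt r/n+r/\sqrt{T\max(n,r)}$. Ordinary random features attain this boundary when $r\le n$, and disjoint blocks attain it when $r\ge n$. Below about $n\min(n,r)$ evaluations, every output is asymptotically uncorrelated with the exact statistic. Over kernels whose eigenvalues beyond the $k$th sum to at most $\tau(k)$, the minimax error in computing the statistic with about $nk$ evaluations is $\tau(k)/(n\sqrt k)$. A landmark pilot attains this error. For each fixed problem it improves on random features by an arbitrarily large factor at linear cost, which answers a question of Eguchi. The lower bounds come from moving the sample while preserving every evaluated inner product, with adaptivity controlled by Grothendieck's inequality.
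\end{abstract}

\section{Introduction}

The squared kernel Stein discrepancy of $n$ observations is an average of $n^2$ kernel values \citep{liu2016,chwialkowski2016}. Random features replace these by $nm$ feature values \citep{rahimi2007,huggins2018}, block statistics retain only some of the pairs, and Nystr\"om methods retain a few columns of the Gram matrix. The null hypothesis is the demanding case for all of them, because the kernel values then cancel and their average is of order $1/n$. We ask how much of this small remainder, and how much of the power of the exact test, can be recovered from a given number of evaluations.

The question comes from \citet{eguchi2026}, who combines two of these devices. Exact kernel sums over disjoint blocks serve as a pilot, and the sampled frequencies are calibrated against it. This is very effective under a fixed alternative, but in his null experiments it loses to ordinary random features of equal cost. He leaves open whether any pilot of linear cost can help near the null, and what the resulting test can achieve. A full answer has to cover all ways of mixing kernel and feature values, including those in which the pilot decides what is evaluated next.

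Our main result bounds the information in any such sequence of evaluations. In the Gaussian location model of dimension $r$, it shows that the detection boundary for the squared mean with $T$ evaluations is
\[
\frac{\sqrt r}{n}+\frac{r}{\sqrt{T\max(n,r)}},
\]
within one factor of $\log n$. The first term is the boundary with unlimited computation. The second is attained by uncalibrated random features if $r\le n$ and by disjoint blocks if $r\ge n$. Each ingredient of Eguchi's estimator is therefore nearly optimal in its own range, and no combination improves substantially on the better one. The lower bound covers all radial kernels and bandwidths, even when they are used together.

The picture changes when the spectrum decays. We show that a landmark pilot computes the statistic with an error governed by the tail of the spectrum, and the information bound shows that this error is minimax. Thus a pilot of linear cost can beat random features by any prescribed factor for each fixed kernel and target, whereas the gain that can be guaranteed for all kernels is at most logarithmic.

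The difficulty in the lower bound is that exact inner products among $n$ vectors in dimension $r\ll n$ are strongly dependent. The Gram matrix has no density, and the set of observed entries is itself random. We construct a map that changes the sample mean and leaves every observed value unchanged. Its Jacobian involves the coefficients obtained by regressing each observation on its neighbours in the graph of evaluated pairs. An adaptive procedure could try to align these coefficients. We exclude this by applying the same construction a second time: an alignment would produce an injective map that expands Gaussian measure too much.

The ingredients of the upper bounds are known. Block statistics go back to \citet{blom1976} and were used for kernel tests by \citet{zaremba2013}; \citet{ramdas2015} computed their power against high-dimensional mean shifts. Our pilot is a sequential form of randomly pivoted Cholesky factorisation, and its analysis follows \citet{chen2025} and \citet{epperly2023}. Further guarantees for particular fast tests are given by \citet{schrab2022} for incomplete U-statistics, \citet{domingo2023} for compression, \citet{choi2024} for random features and \citet{kalinke2026} for Nystr\"om Stein tests. Our contribution is the matching limit for arbitrary procedures.

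Lower bounds on the number of kernel evaluations are known for regression, clustering and low-rank approximation \citep{cesabianchi2015,musco2017,fernandez2019}. They use sparse or block-structured matrices whose structure is hard to locate by entry queries. A few random features can reveal such structure by hashing, so those examples do not settle the present question. The rate $r/\sqrt{nT}$ also occurs in distributed testing, where each observation sends a short message \citep{acharya2020,szabo2023}. There each message is computed from one observation and earlier messages, whereas a kernel value couples two unrevealed observations. \citet{brennan2021} determine when a fixed pattern of Wishart entries is close to independent Gaussian noise; here the pattern is adaptive and the entries need not be close to independent. Two ideas in our proof have precedents elsewhere. Deformed translations that respect constraints are used for Gibbs measures by \citet{richthammer2007}, and Grothendieck's inequality is combined with a union bound over signs by \citet{guedon2016}.

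Section~\ref{sec:framework} defines the procedures and the Gaussian model. Section~\ref{sec:main} gives the information bound, the optimal power and the optimal pilot. Section~\ref{sec:discussion} describes the limitations, and the Appendix contains the transport argument.

\section{Framework}
\label{sec:framework}

\subsection{Frequency error under the null}

Let $h(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ is a measurable map into a separable Hilbert space, and suppose that $h$ has a random-feature representation
\[
h(x,y)=\E_\omega[\psi_\omega(x)^\top\psi_\omega(y)].
\]
For independent observations $D=(X_1,\ldots,X_n)$ with law $P$ and $\E h(X,X)<\infty$, the computational target is
\[
\theta_D=\frac1{n^2}\sum_{i,j=1}^nh(X_i,X_j)=\E_\omega[G_D(\omega)],
\quad
G_D(\omega)=\Bigl\|\frac1n\sum_{i=1}^n\psi_\omega(X_i)\Bigr\|^2 .
\]
The null hypothesis is $\E\phi(X)=0$. A Stein kernel gives the squared kernel Stein discrepancy, and a kernel centred at the target gives the squared maximum mean discrepancy. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Sigma=\E[\phi(X)\otimes\phi(X)]$.

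Let $\hat\theta_{\mathrm{RF}}$ be the average of $G_D$ over $m$ independent frequencies. Under the null, the off-diagonal terms of $G_D(\omega)-\theta_D$ form its second-order Hoeffding component. Hence
\begin{equation}
\E(\hat\theta_{\mathrm{RF}}-\theta_D)^2
\ge\frac{2(n-1)}{n^3m}\,
\E\bigl(\psi_\omega(X_1)^\top\psi_\omega(X_2)-h(X_1,X_2)\bigr)^2 .
\label{eq:rf}
\end{equation}
Unless a single frequency is already exact, the error at cost $nm$ is at least of order $1/(n\sqrt m)$. This is the benchmark that a pilot has to beat.

\subsection{Evaluation procedures and the Gaussian model}

An \emph{evaluation} returns either $h(X_i,X_j)$ or one coordinate of $\psi_{\omega_l}(X_i)$, where $\omega_1,\ldots,\omega_{n^2}$ are independent draws from the frequency law. A \emph{procedure} sees all these frequencies, may use further random numbers, and learns about the data only through evaluations. It may choose each evaluation from everything seen so far. Values are exact, and computation with them is free. Its \emph{transcript} $W$ is the record of everything it has seen.

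This definition includes reweighted or selected frequencies, calibration on subsets, incomplete U-statistics, adaptive choice of landmarks from the data, kernel thinning, and any resampling scheme based on the evaluated values. The size $n^2$ of the frequency pool can be replaced by any higher fixed power of $n$ at the expense of constants.

The \emph{Gaussian model} of rank $r$ is
\[
X_i\sim N(\mu,I_r),\quad h(x,y)=x^\top y,\quad
\psi_\omega(x)=\omega^\top x,\quad\omega\sim N(0,I_r).
\]
The null is $\mu=0$, and $\theta_D=\|\bar X\|^2$. Put $S=n\|\bar X\|^2$. We write $\PP_\eta$ for the law obtained by drawing $\mu\sim N(0,\eta I_r/n)$, so that
\begin{equation}
\frac{d\PP_\eta}{d\PP_0}=(1+\eta)^{-r/2}\exp\Bigl(\frac{\eta S}{2(1+\eta)}\Bigr).
\label{eq:lr}
\end{equation}

Testing lower bounds in this model extend beyond the linear kernel. The value of any radial kernel, and of its Stein kernel for the target $N(0,I_r)$, is a function of $\|X_i\|^2$, $\|X_j\|^2$ and $X_i^\top X_j$. A scalar Fourier feature for any rotation-invariant spectral law is obtained by rescaling $\omega_l^\top X_i$ and taking a sine or cosine. Each such value is therefore simulated by at most three evaluations.

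The model also arises as a Stein discrepancy for univariate data. Let $p$ be the standard normal density, and let $\phi:\R\to\R^r$ be a Borel map carrying $p$ to $N(0,I_r)$. The function $g(x)=p(x)^{-1}\int_{-\infty}^x\phi(t)p(t)\,dt$ satisfies $g'+(\log p)'g=\phi$ almost everywhere. The base kernel $g(x)^\top g(y)$ then has Stein kernel $\phi(x)^\top\phi(y)$ and scalar Stein features $\omega^\top\phi(x)$. Thus $r$ measures the spectrum of the kernel and need not be the dimension of the data.

Throughout, $n\ge2$, and $c$, $C$ and $C_0$ are positive absolute constants.

\section{Main result}
\label{sec:main}

\subsection{Information in adaptive evaluations}

Let $\PP^W_\eta$ denote the law of the transcript under $\PP_\eta$. By \eqref{eq:lr}, the Kullback--Leibler divergence of $\PP_0$ from $\PP_\eta$ is at most $r\eta^2/4$. Pinsker's inequality gives, for any number of evaluations,
\begin{equation}
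d_{\mathrm{TV}}(\PP^W_0,\PP^W_\eta)\le\eta\sqrt r .
\label{eq:full}
\end{equation}
The next theorem shows that, for $r\le n$, the dimension in this bound can be replaced by the number of evaluations per observation, apart from a logarithmic factor.

\begin{theorem}[Information bound]
\label{thm:information}
In the Gaussian model of rank $r\ge1$, every procedure with at most $T$ evaluations, where $T\ge n$, satisfies
\[
d_{\mathrm{TV}}(\PP^W_0,\PP^W_\eta)
\le C\eta\log n\,\sqrt{\frac Tn\Bigl(1+\frac rn\Bigr)}+\frac Cn,
\qquad0<\eta\le1 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}; we indicate its structure here. With $1+\eta=(1+a)^2$, the translation $X_i\mapsto X_i+a\bar X$ carries $\PP_0$ to $\PP_\eta$. We hold fixed the observations that have been evaluated very often. For each of the others we add a correction, in the span of its neighbours and itself, which restores all evaluated values. The resulting map is injective and preserves the transcript. The theorem follows by bounding its Jacobian from below.

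The statistic $\theta_D$ is an affine function of the score for $\eta$ at zero. The theorem therefore limits how well it can be computed under the null itself.

\begin{proposition}[Unexplained null variance]
\label{prop:variance}
Suppose that a procedure makes at most $T$ evaluations in expectation under $\PP_0$, where $T\ge n$, and put
\[
\varepsilon=\log n\,\sqrt{\frac{T}{n\min(n,r)}} .
\]
Then its output $\hat\theta$ satisfies
$\E_0(\hat\theta-\theta_D)^2\ge(1-C\varepsilon^{1/3})\Var_0(\theta_D)$.
\end{proposition}

\begin{proof}
We may assume $\varepsilon\le1$. Put $Z=(S-r)/\sqrt{2r}$ and $\eta=(nr)^{-1/2}$. The likelihood ratio \eqref{eq:lr} has second moment $(1-\eta^2)^{-r/2}$, and $\E_\eta Z=(2n)^{-1/2}$. Hence
\[
\E_0\Bigl(\frac{d\PP_\eta}{d\PP_0}-1-\frac Z{\sqrt{2n}}\Bigr)^2
=(1-\eta^2)^{-r/2}-1-\frac{r\eta^2}2\le\frac C{n^2}.
\]
First suppose that the budget $T$ is never exceeded. For every function $f$ of the transcript with values in $[0,1]$, Theorem~\ref{thm:information} and $\varepsilon\ge cn^{-1/2}$ give
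\[
|\E_0(fZ)|\le\sqrt{2n}\,\bigl(|\E_\eta f-\E_0f|+C/n\bigr)\le C\varepsilon .
\]
In general, stop the procedure after $\lceil T/\varepsilon\rceil$ evaluations. The event $F$ that it has not finished is determined by the stopped transcript and has null probability at most $\varepsilon$. Applying the last bound to $f\one_{F^c}$, and the Cauchy--Schwarz inequality on $F$, gives $|\E_0(fZ)|\le C\sqrt\varepsilon$.

Thus $\hat Z=\E_0(Z\mid W)$ has $\|\hat Z\|_1\le C\sqrt\varepsilon$. Since $\E_0\hat Z^4\le\E_0Z^4\le15$, H\"older's inequality gives $\|\hat Z\|_2^2\le\|\hat Z\|_1^{2/3}\|\hat Z\|_4^{4/3}\le C\varepsilon^{1/3}$. The least mean squared error of a function of $W$ is $(1-\|\hat Z\|_2^2)\Var_0(\theta_D)$.
\end{proof}

In particular, if $T=o(n\min(n,r)/\log^2n)$, every square-integrable output is asymptotically uncorrelated with the exact statistic. Conversely, $n\min(n,r)$ evaluations determine it exactly, through either the whole Gram matrix or $r$ features of each observation.

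\subsection{Size and power}

Define
\[
\theta_*=\frac{\sqrt r}n+\frac r{\sqrt{T\max(n,r)}} .
\]

\begin{theorem}[Detection boundary at a given cost]
\label{thm:power}
Consider the Gaussian model with $C_0n\le T\le n^2$.
\begin{enumerate}
\item There is a test with at most $T$ evaluations that has size at most $0.05$, and power at least $0.95$ whenever $\|\mu\|^2\ge C\theta_*$. It uses ordinary random features if $r\le n$ and disjoint blocks if $r>n$.
\item Every test with at most $T$ evaluations and size $\alpha$ has power at most $\alpha+0.1$ at some $\mu$ with $\|\mu\|^2\ge c\theta_*/\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\theta=\|\mu\|^2$ and $m=\lfloor T/n\rfloor$. For $r\le n$, let $U$ be the average over all pairs $i\ne j$ of $X_i^\top\Omega X_j$, where $\Omega=m^{-1}\sum_{l\le m}\omega_l\omega_l^\top$. Since $\E\Omega^2=(1+(r+1)/m)I_r$, conditioning on the frequencies gives $\E U=\theta$ and
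\[
\Var U=\frac{2\theta^2}m+\Bigl(1+\frac{r+1}m\Bigr)\Bigl(\frac{4\theta}n+\frac{2r}{n(n-1)}\Bigr).
\]
For $r>n$, cut $n'=m\lfloor n/m\rfloor\ge n/2$ observations into blocks of size $m$, and let $U$ be the average of $X_i^\top X_j$ over distinct pairs within blocks. Then $\E U=\theta$ and
\[
\Var U=\frac{4\theta}{n'}+\frac{2r}{n'(m-1)} .
\]
In both cases $\Var U\le2\theta^2/m+C\theta\theta_*+C\theta_*^2$. Reject when $U$ exceeds a large constant multiple of $\theta_*$. For large $C_0$, Chebyshev's inequality proves the first assertion.

For the second, take
\[
\eta=c\max\Bigl\{\frac1{\sqrt r},\ \frac n{\log n\,\sqrt{T\max(n,r)}}\Bigr\}.
\]
For small $c$ and $n\ge C_0$, either \eqref{eq:full} or Theorem~\ref{thm:information} bounds the total variation by $0.05$. The average power under $\PP_\eta$ is thus at most $\alpha+0.05$. Under this prior $\|\mu\|^2$ has the law of $\eta\chi_r^2/n$, which exceeds $10^{-4}\eta r/n$ with probability at least $0.98$. Some $\mu$ in that event has power at most $\alpha+0.1$, and $\eta r/n\ge c\theta_*/\log n$.
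\end{proof}

Since the second assertion concerns the whole transcript, it already accounts for the pilot, the calibration weights and the construction of a null reference distribution. For $r\le n$, the block statistic has a boundary of order $\sqrt{r/T}$. When $r\ll n$ and $T\le nr$, this exceeds $\theta_*$ by a factor of order $\sqrt{n/r}$, so access to features matters there.

\subsection{The optimal pilot}

We return to a general kernel under the null, normalised by $\E h(X,X)\le1$. Fix a threshold $b>0$ and split the data into three folds of nearly equal size. In each fold, start from the residual kernel $R=h$ and visit the observations in turn. An observation $x$ is skipped if $h(x,x)>b$. Otherwise it becomes a landmark with probability $R(x,x)/b$, in which case $R$ is replaced by
\[
R-\frac{R(\cdot,x)R(x,\cdot)}{R(x,x)} .
\]
Let $R^{(f)}$ be the final residual from fold $f$. For $i\ne j$, let $f(i,j)$ be the first fold that contains neither index, and define
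\[
\hat\theta_{\mathrm L}
=\frac1{n^2}\sum_ih(X_i,X_i)+\frac1{n^2}\sum_{i\ne j}\bigl(h-R^{(f(i,j))}\bigr)(X_i,X_j).
\]
The kernel $h-R^{(f)}$ is the Nystr\"om approximation on the landmarks of fold $f$. Consequently $\hat\theta_{\mathrm L}$ requires only the diagonal and the landmark columns of the Gram matrix. Write $\varrho(b)=\E[h(X,X)\one\{h(X,X)>b\}]$.

\begin{proposition}[Landmark pilot]
\label{prop:pilot}
Let $n\ge12$, $k\ge1$ and $\tau>0$, with $\sum_{j>k}\lambda_j\le\tau$, and take $b=n\tau/k$. The expected number of evaluations is at most $Cnk\log(2+1/\tau)$, and
\[
\bigl\{\E(\hat\theta_{\mathrm L}-\theta_D)^2\bigr\}^{1/2}
\le\frac Cn\Bigl(\frac\tau{\sqrt k}+\varrho(b)\Bigr).
\]
\end{proposition}

\begin{proof}
Let $P'$ be the restriction of $P$ to $\{h(x,x)\le b\}$, without renormalisation. Regard the residual $R_t$ after $t$ visits in a fold as a positive trace-class operator on $L_2(P')$. Its initial eigenvalues are at most $\lambda_j$. The acceptance probability cancels the denominator of the update, so that
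\begin{equation}
\E(R_{t+1}\mid R_t)=R_t-R_t^2/b .
\label{eq:drift}
\end{equation}
Put $\bar R_t=\E R_t$. Since $\E R_t^2\succeq\bar R_t^2$, we have $\bar R_{t+1}\preceq\bar R_t(I+\bar R_t/b)^{-1}$. By monotonicity of eigenvalues and induction, the $j$th eigenvalue of $\bar R_t$ is at most $\lambda_j/(1+t\lambda_j/b)$. Concavity, applied to the first $k$ eigenvalues, gives
\begin{equation}
\E\tr R_t\le\tau+\frac1{1+t/(n\tau)} .
\label{eq:trace}
\end{equation}
Visit $t+1$ produces a landmark with probability $\E\tr R_t/b$. Bounding this by one for $t=0$ and summing \eqref{eq:trace} over $1\le t<n$, the expected number of landmarks in the fold is at most $1+k+k\log(1+1/\tau)$.

Let $s$ be the size of the fold and $t_0=\lfloor s/2\rfloor\ge n/12$. The norms $\|R_t\|_\HS$ decrease, since $0\preceq R_{t+1}\preceq R_t$. Taking traces in \eqref{eq:drift} and summing over $t_0\le t<s$ yields
\[
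\E\|R_s\|_\HS^2\le\frac b{s-t_0}\,\E\tr R_{t_0}\le\frac{C\tau^2}k .
\]
If $\Pi^\perp$ projects away from the feature vectors of the landmarks, the Hilbert--Schmidt norm of the residual on $L_2(P)$ is $\|\Pi^\perp\Sigma\Pi^\perp\|_\HS$. The excluded observations contribute to $\Sigma$ a positive operator of trace $\varrho(b)$. This norm is therefore at most $\|R_s\|_\HS+\varrho(b)$.

Finally, condition on fold $f$ and its landmarks. Under the null, the terms $R^{(f)}(X_i,X_j)$ for distinct unordered pairs outside that fold are centred and uncorrelated. The sum over the ordered pairs assigned to $f$ thus has conditional second moment at most $2n^2\|\Pi^\perp\Sigma\Pi^\perp\|_\HS^2$. Adding the three folds completes the proof.
\end{proof}

Fix the kernel and the target. Given any $\tau>0$, every sufficiently large fixed $k$ satisfies the tail condition, and $\varrho(b)\to0$ as $n\to\infty$. The cost is linear in $n$. Whenever the last expectation in \eqref{eq:rf} is positive, the ratio of the pilot error to the random-feature error at equal expected cost is eventually $O(\tau\sqrt{\log(2+1/\tau)})$. This ratio can be made arbitrarily small. The guarantee extends to local alternatives: if $\chi^2(Q\,\|\,P)\le s/n$, the Cauchy--Schwarz inequality bounds $\E_Q|\hat\theta_{\mathrm L}-\theta_D|$ by $e^{s/2}$ times the null root mean squared error.

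To describe the best possible error, let $\tau(\cdot)$ be a positive nonincreasing sequence with $\tau(0)=1$. Let $\mathcal P(\tau)$ consist of the null problems $(P,h,\psi)$ with
\[
\sum_{j>k}\lambda_j\le\tau(k)\quad(k\ge0),
\qquad\E\exp\{h(X,X)/4\}\le2 .
\]
Let $\mathcal R_n(T)$ be the minimax root mean squared error for $\theta_D$ over $\mathcal P(\tau)$, among procedures that make at most $T$ evaluations in expectation on every problem in the class.

\begin{theorem}[Minimax error under the null]
\label{thm:minimax}
If $k\ge C_0\log^2n$ and $n\tau(k)\ge8k\log n$, then
\[
c\,\mathcal R_n(Cnk\log n)\ \le\ \frac{\tau(k)}{n\sqrt k}\ \le\ \mathcal R_n\Bigl(\frac{cnk}{\log^2n}\Bigr).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:pilot} with $\tau=\tau(k)$. The conditions imply $n\ge12$, $1/\tau\le n$ and $b\ge8\log n$. The exponential moment gives $\varrho(b)\le Ce^{-b/8}\le C/n\le C\tau/\sqrt k$. This proves the first inequality.

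For the second, take the Gaussian model of rank $k\le n$ and multiply its kernel by $\tau(k)/k$. The rescaled model belongs to $\mathcal P(\tau)$, and its statistic has null variance $2\tau(k)^2/(n^2k)$. For small $c$ and large $C_0$, Proposition~\ref{prop:variance} shows that at least half of this variance remains unexplained.
\end{proof}

For example, eigenvalues of order $j^{-\beta}$ with $\beta>1$ correspond to $\tau(k)\asymp k^{1-\beta}$. In the stated range, the minimax error at cost $nk$ is $k^{1/2-\beta}/n$ up to logarithmic factors, while ordinary random features have error at least of order $k^{-1/2}/n$.

\section{Discussion}
\label{sec:discussion}

Near the null, the value of a pilot is set by the part of the spectrum that it can remove. When the spectrum decays, landmarks remove the leading part, and adding calibrated frequencies cannot improve the minimax rate beyond logarithmic factors. When it is flat, very little can be removed. In the Gaussian model with $r=Cm\log^2n\le n$, the error of $m$ ordinary frequencies is of order $r/(n\sqrt m)$. By Proposition~\ref{prop:variance}, every procedure of the same cost has error at least of order $\sqrt r/n$, so the gain is $O(\log n)$.

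The lower bounds count evaluations and are not bounds on running time. They do not apply to an algorithm that exploits the coordinates of the data and an explicit formula for the kernel, as a fast Gauss transform does. A vector-valued Stein feature is charged once for each coordinate. The frequencies may be selected adaptively from a polynomially large sample, but frequencies optimised over a continuum are not covered. The lower bound in Theorem~\ref{thm:minimax} is a worst case over a spectral class, and particular kernels in the class may be easier.

We have not removed the logarithmic gaps. They enter the lower bound through union bounds over neighbourhoods and through a dyadic grouping of the degrees, and we do not know whether adaptivity can actually gain such factors.

\clearpage
\appendix
\section*{Appendix}
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of the information bound}
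\label{app:proof}

\subsection{The evaluation graph}

We use two small absolute constants. The first, $c_0$, is fixed in Lemma~\ref{lem:transport}, and the second, $\kappa$, is chosen afterwards. We may assume that $n$ is large, that $r\ge\kappa^{-1}\log n$ and that $T\le n^2$. In the other cases Theorem~\ref{thm:information} is trivial or follows from \eqref{eq:full}. By conditioning on its auxiliary random numbers we may take the procedure to be deterministic, and we give it all the norms $\|X_i\|$ free of charge.

Put $N=n+n^2$ and $X_{n+l}=\omega_l$. Under $\PP_0$ the vectors $X_1,\ldots,X_N$ are independent standard Gaussians, and each evaluation is an inner product. For $i\le n$, let $M_i$ consist of $i$ and all $j\le N$ for which $X_i^\top X_j$ has been evaluated when the procedure stops. Put $d_i=|M_i|$, so that $\sum_id_i\le3T$. Define
\[
K=\frac{\kappa r}{\log n},\qquad L=\{i\le n:d_i\le K\}.
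\]
At most $3T/K$ observations lie outside $L$.

Let $\mathcal G_0$ be the event that the following conditions hold:
\begin{enumerate}
\item[(G1)] any matrix formed from at most $K$ of the vectors $X_1,\ldots,X_N$ has all its singular values in $(\sqrt r/2,2\sqrt r)$;
\item[(G2)] $|X_i^\top X_j-r\one\{i=j\}|\le C\sqrt{r\log n}$ for all $i,j\le N$;
\item[(G3)] $S<2r$, and $|\bar X^\top X_j|\le C(\sqrt{r\log n/n}+r/n)$ for all $j\le N$;
\item[(G4)] $\sum_{i\le n}(1-\|X_i\|^2/r)\le C\sqrt{n\log n/r}$.
\end{enumerate}
For $d\le r$, the singular values of an $r\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt r$, except with probability $2e^{-t^2/2}$ \citep{davidson2001}. Hence (G1) fails with probability at most $2N^Ke^{-r/32}\le2e^{-r/64}$ for small $\kappa$. The other conditions follow from Bernstein's inequality for Gaussian quadratic forms. Thus $\PP_0(\mathcal G_0^c)\le n^{-6}$, with constants $C$ that do not depend on $\kappa$.

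For $i\in L$, let $\Pi_i$ be the orthogonal projection onto the span of $(X_j)_{j\in M_i}$. Let $(e_{ij})_{j\in M_i}$ be the dual basis of this span, so that $e_{ij}^\top X_l=\one\{j=l\}$ for $l\in M_i$. Under (G1), for all real $b_j$ and all $z\in\R^r$,
\begin{equation}
\Bigl\|\sum_jb_je_{ij}\Bigr\|^2\le\frac4r\sum_jb_j^2,
\qquad
\sum_j(e_{ij}^\top z)^2\le\frac4r\|z\|^2 .
\label{eq:dual}
\end{equation}
For observations outside $L$ put $\Pi_i=I_r$, and let $m_*=\sum_{i\le n}\tr\Pi_i$. For $i\in L$ define
\[
\Theta_{ij}=(r-d_i-1)\,e_{ii}^\top e_{ij}\quad(j\in M_i),
\qquad
Y_i=\frac{r-d_i}n\sum_{j\le n,\,j\ne i}e_{ii}^\top X_j ,
\]
and set all other $\Theta_{ij}$ to zero. Under (G1), $0\le\Theta_{ii}\le4$. The ratios $-\Theta_{ij}/\Theta_{ii}$ are the coefficients of the regression of $X_i$ on its neighbours.

When two neighbours both move, their inner product acquires a quadratic term. We assign its correction to the endpoint of lower degree. To this end, let $\ell_i=\lceil\log_2d_i\rceil$, and let $\pi_{ij}$ equal $1$, $1/2$ or $0$ according as $\ell_i<\ell_j$, $\ell_i=\ell_j$ or $\ell_i>\ell_j$. For vectors $D_i\in\R^r$ put
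\[
Q(D)=\sum_{i,j\in L}\Theta_{ij}\pi_{ij}D_i^\top D_j,
\qquad
t_i=\sum_{j\in L}\Theta_{ij}.
\]

\subsection{Transport with prescribed inner products}

The next lemma is deterministic. The sets $M_i$ and the frequencies are held fixed, and only $X_1,\ldots,X_n$ vary.

\begin{lemma}[Constrained transport]
\label{lem:transport}
Let $0\le a\le c_0$, and let $B$ be an $N\times N$ matrix whose rows vanish outside $L$. Put $u=a\bar X$, $R=c_0\sqrt{r/K}$ and
\[
v_i=4\sqrt{d_i/r}\,\max_{j\in M_i}\bigl(|B_{ij}|+|u^\top X_j|+\|u\|^2\bigr),\qquad i\in L .
\]
Let $\mathcal O\subset\R^{nr}$ be the open set on which \textup{(G1)} holds, $S<2r$, $\|u\|<R$ and $v_i<R$ for all $i\in L$. There is a smooth injective map $X_i\mapsto X_i'=X_i+u+D_i$ on $\mathcal O$ with the following properties. For $i\notin L$, $D_i=-u$. For $i\in L$, $\Pi_iD_i=D_i$ and $\|D_i\|\le v_i$. With $X_j'=X_j$ for $j>n$,
\begin{equation}
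X_i'^\top X_j'=X_i^\top X_j+B_{ij}+B_{ji},\qquad i\le n,\ j\in M_i .
\label{eq:constraint}
\end{equation}
The Jacobian determinant $J$ satisfies
\begin{equation}
\begin{aligned}
\log J\ge{}&r\log(1+a)-ar-a\sum_{i\in L}Y_i+\sum_{i,j}\Theta_{ij}B_{ij}\\
&-\sum_{i\in L}\bigl(\tfrac12\|u\|^2+u^\top D_i\bigr)t_i-Q(D)-C\mathcal E,
\end{aligned}
\label{eq:jacobian}
\end{equation}
where $\mathcal E=\sum_{i\in L}v_i^2+a^2(1+r/n)m_*/n$. The constants $c_0$ and $C$ do not depend on $\kappa$.
\end{lemma}

\begin{proof}
\emph{Construction.}
For $i\in L$ we solve $D_i=\sum_{j\in M_i}b_{ij}e_{ij}$, where
\begin{equation}
b_{ij}=B_{ij}-u^\top X_j-\one\{j\in L\}\bigl(\tfrac12\|u\|^2+u^\top D_i+\pi_{ij}D_i^\top D_j\bigr).
\label{eq:fixed}
\end{equation}
Write $\|D\|_\infty=\max_i\|D_i\|$. On the ball $\|D\|_\infty\le R$, \eqref{eq:dual} gives $\|\sum_jb_{ij}e_{ij}\|\le v_i/2+4c_0\|D_i\|$, and it bounds the Lipschitz constant of this map of $D$ by $6c_0$. For $c_0\le1/8$ there is a unique fixed point in the ball, and $\|D_i\|\le v_i$. It is smooth in $X$ by the implicit function theorem. Since $D_i^\top X_j=b_{ij}$ and $\pi_{ij}+\pi_{ji}=1$, expanding the inner product proves \eqref{eq:constraint}.

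\emph{Injectivity.}
Take $X,\tilde X\in\mathcal O$, and put $s=\|X-\tilde X\|_\infty$ and $s'=\|D-\tilde D\|_\infty$. Then $\|u-\tilde u\|\le c_0s$. Using (G1) for the term $u^\top X_j$ in \eqref{eq:fixed}, we obtain
\[
\Bigl(\sum_{j\in M_i}(b_{ij}-\tilde b_{ij})^2\Bigr)^{1/2}
\le2\sqrt r\,c_0s+C\sqrt KR(s+s')\le Cc_0\sqrt r\,(s+s').
\]
If $A$ has columns $(X_j)_{j\in M_i}$, the dual basis forms the columns of $A(A^\top A)^{-1}$. By (G1) and the resolvent identity, this matrix differs between $X$ and $\tilde X$ by at most $C\sqrt Ks/r$ in operator norm. Also $(\sum_j\tilde b_{ij}^2)^{1/2}\le2\sqrt rR$. Together with \eqref{eq:dual}, these bounds give $s'\le Cc_0(s+s')$. For small $c_0$ it follows that $s'\le s/4$. Thus $u+D$ has Lipschitz constant less than one, and the map is injective. Moreover, the derivative $\partial D$ has operator norm at most $1/4$ with respect to $\|\cdot\|_\infty$.

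\emph{The derivative.}
For $i\in L$ put $V_i=u+D_i$, $\gamma_{ij}=e_{ij}^\top D_i$ and $\bar e_i=\sum_{j\in M_i\cap L}e_{ij}$. Let $z=(z_1,\ldots,z_n)$ be a perturbation with mean $\bar z$, and set $z_j=0$ for $j>n$. Differentiating $D_i=\sum_j\gamma_{ij}X_j$ determines the component of the derivative orthogonal to the span, and differentiating $D_i^\top X_j=b_{ij}$ determines the rest. The result is $(I+\mathcal L)\,\partial D=\mathcal M$, where for $i\in L$
\begin{align*}
(\mathcal Lz)_i&=\sum_{j\in M_i\cap L}e_{ij}\bigl\{(u+\pi_{ij}D_j)^\top z_i+\pi_{ij}D_i^\top z_j\bigr\},\\
(\mathcal Mz)_i&=\sum_{j\in M_i}\bigl\{\gamma_{ij}(I-\Pi_i)z_j-e_{ij}V_i^\top z_j\bigr\}-a(\Pi_i+\bar e_iV_i^\top)\bar z ,
\end{align*}
and for $i\notin L$ we have $(\mathcal Lz)_i=0$ and $(\mathcal Mz)_i=-a\bar z$.

Each $j\in L$ belongs to at most $d_j\le K$ of the sets $M_i$. Hence \eqref{eq:dual} bounds the Euclidean operator norm of $\mathcal L$ by $Cc_0\le1/2$. Since $\|u\|^2\le2a^2r/n$,
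\[
\sum_{i\in L}\frac{d_i}r\bigl(\|u\|^2+\|D_i\|^2\bigr)\le2\mathcal E .
\]
By \eqref{eq:dual}, this controls the squared Hilbert--Schmidt norms of $\mathcal L$ and of the second term of $\mathcal M$. The first term of $\mathcal M$ contributes at most $r\sum_{i,j}\gamma_{ij}^2\le4\sum_iv_i^2$. The terms in $\bar z$ contribute at most $Ca^2m_*/n$, because $\|\bar e_i\|\|V_i\|\le4c_0$. Therefore
\begin{equation}
\|\mathcal L\|_\HS^2+\|\partial D\|_\HS^2\le C\mathcal E,
\qquad
\tr\partial D=\tr\mathcal M-\tr(\mathcal L\,\partial D)\ge\tr\mathcal M-C\mathcal E .
\label{eq:hs}
\end{equation}

\emph{The determinant.}
Let $\mathcal A$ be the orthogonal projection $z\mapsto(\bar z,\ldots,\bar z)$, which has rank $r$. The derivative of the whole map is $(I+a\mathcal A)(I+\mathcal N)$, where $\mathcal N=(I-a(1+a)^{-1}\mathcal A)\,\partial D$. By the bound in $\|\cdot\|_\infty$, all eigenvalues $\zeta$ of $\mathcal N$ satisfy $|\zeta|\le1/2$. For these, $\log|1+\zeta|\ge\operatorname{Re}\zeta-|\zeta|^2$, and Schur's inequality gives $\sum|\zeta|^2\le\|\mathcal N\|_\HS^2\le\|\partial D\|_\HS^2$. Thus $J>0$ and
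\begin{equation}
\log J\ge r\log(1+a)+\tr\mathcal M-a|\tr(\mathcal A\,\partial D)|-C\mathcal E .
\label{eq:logdet}
\end{equation}
Write $\partial_jD_i$ for the $r\times r$ blocks of $\partial D$, so that $\tr(\mathcal A\,\partial D)=n^{-1}\sum_{i,j\le n}\tr\partial_jD_i$. The matrix $(I-\Pi_i)\partial_jD_i$ equals $\gamma_{ij}(I-\Pi_i)$ if $i\in L$ and $j\in M_i$, and it vanishes otherwise. Applying \eqref{eq:dual} to these parts and the Cauchy--Schwarz inequality to the parts $\Pi_i\partial_jD_i$, we get
\[
a|\tr(\mathcal A\,\partial D)|
\le\frac{2a}n\sum_{i\in L}\sqrt{rd_i}\,v_i+a\sqrt{\frac{m_*}n}\,\|\partial D\|_\HS\le C\mathcal E .
\]

It remains to compute
\[
\tr\mathcal M=\sum_{i\in L}\bigl\{(r-d_i-1)e_{ii}^\top V_i-(r-d_i)e_{ii}^\top u\bigr\}
-\frac{am_*}n-\frac an\sum_{i\in L}\bar e_i^\top V_i .
\]
The last term is at most $a^2/n+\sum_i(d_i/r)\|V_i\|^2\le C\mathcal E$ in absolute value. Since $e_{ii}^\top X_i=1$,
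\[
\sum_{i\in L}(r-d_i)e_{ii}^\top u+\frac{am_*}n=a\sum_{i\in L}Y_i+ar .
\]
Finally, $(r-d_i-1)e_{ii}=\sum_j\Theta_{ij}X_j$ and $X_j^\top V_i=u^\top X_j+b_{ij}$. Substituting \eqref{eq:fixed} and inserting the result in \eqref{eq:logdet} proves \eqref{eq:jacobian}.
\end{proof}

\subsection{Control of the regression coefficients}

We now let the graph be the one selected by the procedure. Put
\[
w_\ell=\sqrt{\frac{2^\ell\log n}r},\qquad\Gamma=\frac{T\log^2n}r .
\]

\begin{lemma}[Bounds under adaptive evaluation]
\label{lem:cut}
If $\kappa$ is small enough, there is an event $\mathcal G\subset\mathcal G_0$ with $\PP_0(\mathcal G^c)\le n^{-5}$ on which
\begin{align}
&|Q(D)|\le C\rho^2\Gamma\quad\text{whenever }\|D_i\|\le\rho w_{\ell_i}\text{ for all }i\in L,
\label{eq:quad}\\
&\sum_{i\in L}w_{\ell_i}^2(1+|t_i|)\le C\Gamma,
\label{eq:rows}\\
&\sum_{i\in L}t_i\le n+C(\Gamma+\log n).
\label{eq:total}
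\end{align}
\end{lemma}

\begin{proof}
Let $\Theta^\circ$ be the matrix $(\Theta_{ij})_{i,j\le n}$ with its diagonal removed.

\emph{An exponential inequality.}
Fix $x,y\in\{-1,0,1\}^n$, extended by zero to indices above $n$, and fix $\epsilon>0$. Let $F$ be the event that $\mathcal G_0$ holds, that $x$ is supported in $L$, and that $4\epsilon\sqrt{d_i/r}<R$ whenever $x_i\ne0$. On $F$, apply Lemma~\ref{lem:transport} to the realised graph with $a=0$ and $B_{ij}=\epsilon x_iy_j\one\{i\ne j\}$. Then $v_i\le4\epsilon|x_i|\sqrt{d_i/r}$.

Although the graph varies over $F$, the resulting map is injective. Indeed, given $X'$, run the procedure with the answers $X_i'^\top X_j'-B_{ij}-B_{ji}$. By \eqref{eq:constraint} and induction on the evaluations, this reproduces the original transcript. It therefore identifies the graph, and the map for that graph is injective. The map also preserves each $\|X_i\|$, and hence the null density. The change-of-variables formula, summed over the finitely many graphs, gives $\E_0(J\one_F)\le1$. By Markov's inequality and \eqref{eq:jacobian}, for every $t>0$ we have on $F$, outside an event of probability $e^{-t}$,
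\begin{equation}
\epsilon\,x^\top\Theta^\circ y\le t+Q(D)+C\sum_{i\in L}v_i^2,
\qquad
\|D_i\|\le v_i\le4\epsilon|x_i|\sqrt{d_i/r}.
\label{eq:exp}
\end{equation}

\emph{One degree level.}
Only levels $\ell\ge0$ with $2^{\ell-1}<\min(K,T+1)$ occur in $L$. There are at most $C\log n$ of them, and each has $w_\ell\le\sqrt{2\kappa}\le1$. Put
\[
L_\ell=\{i\in L:\ell_i=\ell\},\qquad I_\ell=\{i\le n:d_i>2^{\ell-1}\},\qquad n_\ell=6T/2^\ell .
\]
Then $n_\ell\ge\max(1,|I_\ell|)$, and $I_\ell$ contains $L_\ell$ and every observation outside $L$. Let $Z_\ell$ be the maximum of $x^\top\Theta^\circ y$ over $x,y\in[-1,1]^n$ such that $x$ is supported in $L_\ell$ and $y$ is constant outside $I_\ell$.

The maximum is attained at a pair of vectors in $\{-1,0,1\}^n$ for which $x$ has at most $n_\ell$ nonzero entries and $y$ is constant apart from at most $n_\ell$ entries. These pairs form a deterministic family of size at most $3(3n+1)^{2n_\ell}$. Take $\epsilon=(\log n)/w_\ell$ and $t=Cn_\ell\log n$. A union bound makes \eqref{eq:exp} valid for all levels and all these pairs, outside an event of probability $n^{-6}$. For the maximising pair, $4\epsilon\sqrt{d_i/r}\le4\sqrt{\log n}$ on $L_\ell$. This is less than $R=c_0\sqrt{\log n/\kappa}$ for small $\kappa$, so the corresponding event $F$ occurs on $\mathcal G_0$. The vectors $D_i$ vanish outside $L_\ell$.

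Grothendieck's inequality states that, for every real matrix $A$ and all vectors $f_i,g_j$ in the unit ball of a Hilbert space,
\[
\Bigl|\sum_{i,j}A_{ij}\langle f_i,g_j\rangle\Bigr|
\le2\max_{|x_i|,|y_j|\le1}\sum_{i,j}A_{ij}x_iy_j ;
\]
see \citet{alon2006}. It gives $|Q(D)|\le C(Z_\ell+n_\ell)\log n$, where the second term accounts for the diagonal. Hence \eqref{eq:exp} becomes $Z_\ell\le Cw_\ell(Z_\ell+n_\ell)$. The constant here does not depend on $\kappa$. We now fix $\kappa$ so small that $Cw_\ell\le1/2$, and conclude that
\begin{equation}
Z_\ell\le Cw_\ell n_\ell .
\label{eq:level}
\end{equation}

\emph{Summation over levels.}
Note that $\sum_\ell w_\ell^2n_\ell\le C\Gamma$. Suppose that $\|D_i\|\le\rho w_{\ell_i}$. For rows $i\in L_\ell$, the vectors $\pi_{ij}D_j$ do not depend on $i$, vanish outside $I_\ell$, and have norm at most $\rho$. Grothendieck's inequality and \eqref{eq:level} give
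\[
|Q(D)|\le C\rho^2\sum_\ell(w_\ell Z_\ell+w_\ell^2n_\ell)\le C\rho^2\Gamma,
\]
which is \eqref{eq:quad}. The indicator vector $\one_L$ is constant outside $I_\ell$, so $\sum_{i\in L_\ell}|t_i|\le Z_\ell+4n_\ell$. This proves \eqref{eq:rows}.

For \eqref{eq:total}, apply \eqref{eq:exp} with $\epsilon=1$ and with $x=y$ the indicator of a set that omits at most $3T/K$ observations. There are at most $(n+1)^{3T/K}$ such sets. With $t=C(\Gamma+\log n)$, the inequality therefore holds for all of them outside an event of probability $n^{-6}$. For $x=y=\one_L$ we have $4\sqrt{d_i/r}\le4w_{\ell_i}<R$. Thus \eqref{eq:quad} and \eqref{eq:rows} yield $\one_L^\top\Theta^\circ\one_L\le C(\Gamma+\log n)$.

It remains to add the diagonal. The quantity $\|e_{ii}\|^{-2}$ is the squared distance from $X_i$ to the span of its neighbours. By (G1) and (G2), it is at least $r/4$ and at least $\|X_i\|^2-Cd_i\log n$. With $q_i=1-\|X_i\|^2/r$, this gives
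\[
\Theta_{ii}\le\frac r{\|X_i\|^2}+\frac{Cd_i\log n}r,
\qquad
0<\frac r{\|X_i\|^2}\le1+q_i+4q_i^2 .
\]
Summing the upper bounds over all $i\le n$, and using (G2) and (G4), we obtain
\[
\sum_{i\in L}\Theta_{ii}\le n+C\sqrt{n\log n/r}+C\Gamma\le n+C(\Gamma+\log n).\qedhere
\]
\end{proof}

\subsection{Comparison of the transcripts}

\begin{proof}[Proof of Theorem~\ref{thm:information}]
Define $a$ by $1+\eta=(1+a)^2$, so that $0<a\le\eta/2$, and put
\[
\delta^2=a^2\Bigl(1+\frac rn\Bigr)\frac Tn\log^2n .
\]
We show that the total variation is at most $C\delta+C/n$. We may assume that $\delta$ is smaller than a suitable absolute constant.

On $\mathcal G$, apply Lemma~\ref{lem:transport} to the realised graph with this $a$ and $B=0$. By (G3), we have $\|u\|\le\rho$ and $v_i\le\rho w_{\ell_i}$, where $\rho=Ca\sqrt{(r/n)(1+r/n)}$. Also $m_*\le3T+3Tr/K\le CT\log n$. Using \eqref{eq:rows},
\begin{equation}
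\rho^2\Gamma+\mathcal E+\|u\|^2(\Gamma+\log n)\le C\delta^2 .
\label{eq:small}
\end{equation}
In particular, the conditions of that lemma hold. By \eqref{eq:constraint}, the map preserves the transcript. It therefore preserves the graph and is injective on $\mathcal G$.

Let $p_0$ and $p_\eta$ be the densities of the data, and put
\[
\Lambda=\log\frac{p_0(X)}{p_\eta(X')J}\quad\text{on }\mathcal G .
\]
For $i\in L$, \eqref{eq:dual} gives $\|\Pi_iu\|\le v_i$, and hence $|u^\top D_i|\le v_i^2$. For each of the other observations, of which there are at most $C\Gamma$, we have $|u^\top D_i|=\|u\|^2$. Thus $\sum_{i\le n}|u^\top D_i|\le C\delta^2$. The new sample mean is $(1+a)\bar X+\bar D$, so the new value of $S$ satisfies
\[
S'\ge(1+a)^2S-\frac{2(1+a)}a\sum_{i\le n}|u^\top D_i| .
\]
Since $p_0(X')=p_0(X)$, \eqref{eq:lr} implies
\[
\log\frac{p_0(X)}{p_\eta(X')}\le r\log(1+a)-\Bigl(a+\frac{a^2}2\Bigr)S+C\delta^2 .
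\]
On the other hand, \eqref{eq:jacobian}, Lemma~\ref{lem:cut}, \eqref{eq:small} and the identity $n\|u\|^2=a^2S$ give
\[
\log J\ge r\log(1+a)-ar-a\sum_{i\in L}Y_i-\frac{a^2}2S-C\delta^2 .
\]
The terms $a^2S/2$ cancel on subtraction, and so
\begin{equation}
\Lambda\le a(r-S)+a\sum_{i\in L}Y_i+C\delta^2\quad\text{on }\mathcal G .
\label{eq:lambda}
\end{equation}

The remaining first-order terms are centred. Fix a graph with $i\in L$, and reflect $X_i$ in the span of $(X_j)_{j\in M_i\setminus\{i\}}$. This operation preserves $\PP_0$ and, on the event that this graph is realised, the transcript. It reverses the sign of $e_{ii}$, and hence of $Y_i$. Thus $\tilde Y_i=aY_i\one\{i\in L,\ |aY_i|\le n^2\}$ has null mean zero. On $\mathcal G_0$, (G2) and \eqref{eq:dual} give $|e_{ii}^\top X_j|\le C\sqrt{d_i\log n/r}$ for $j\notin M_i$, while $e_{ii}^\top X_j=0$ for $j\in M_i\setminus\{i\}$. Since $d_i\le n^2+1$,
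\[
|aY_i|\le Ca\sqrt{rd_i\log n}\le Cn^{3/2}\le n^2,
\]
so the truncation has no effect on $\mathcal G$. The variable $a(r-S)$ has null mean zero and variance $2a^2r\le2n$. Integrating \eqref{eq:lambda}, we obtain
\[
\E_0(\Lambda\one_{\mathcal G})
\le C\delta^2+\sqrt{2n\,\PP_0(\mathcal G^c)}+n^3\PP_0(\mathcal G^c)
\le C\delta^2+Cn^{-2}.
\]

Finally, let $F$ be any event determined by the transcript. The map is injective and preserves $F$, so a change of variables gives $\E_0(e^{-\Lambda}\one_{\mathcal G\cap F})\le\PP_\eta(F)$. In particular, $\E_0(e^{-\Lambda}\one_{\mathcal G})\le1$. The elementary inequality $\tfrac12(1-e^{-t})_+^2\le e^{-t}-1+t$ then yields
\[
\begin{aligned}
\PP_0(F)-\PP_\eta(F)
&\le\PP_0(\mathcal G^c)+\E_0\bigl[(1-e^{-\Lambda})_+\one_{\mathcal G}\bigr]\\
&\le\PP_0(\mathcal G^c)+\bigl\{2\PP_0(\mathcal G^c)+2\E_0(\Lambda\one_{\mathcal G})\bigr\}^{1/2}
\le C\delta+\frac Cn .
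\end{aligned}
\]
Taking the supremum over $F$ completes the proof.
\end{proof}

\end{document}
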